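# On the Monotone Regularization of Diagonal Subdifferential Operators

Claude

*Autonomous unpublished manuscript*

Let $f$ be a concave-convex bifunction on a Banach space which is 1-Lipschitz in each argument. Its diagonal subdifferential is known to be maximal monotone if $f$ vanishes on the diagonal. We drop this hypothesis and determine the worst-case size of a monotone operator whose addition makes the diagonal subdifferential $\varepsilon$-monotone on the unit ball. The size is of order $\log(1/\varepsilon)$ in $\mathbb R^d$ for fixed $d$, and of order $\varepsilon^{-1/5}$ in infinite dimensional Hilbert spaces. In every Banach space, size $O(1/\varepsilon)$ suffices. This last order is attained in $c_0$, and also in a reflexive space.

*Keywords:* Diagonal subdifferential, $\varepsilon$-monotone operator, regularization, reversible Markov chain

*2020 Mathematics Subject Classification:* 47H05, 49J35, 46B20

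## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B$. We consider the following assumptions on $f:X\times X\to\mathbb R$.

A1) $f$ is concave in its first argument.

A2) $f$ is convex in its second argument.

A3) $f$ vanishes on the diagonal.

L) $f$ is 1-Lipschitz in each argument.

The *diagonal subdifferential operators* of $f$ are
$$R_f(x)=\partial(-f(\cdot,x))(x),\qquad S_f(x)=\partial(f(x,\cdot))(x).$$
They are used to rewrite equilibrium problems as variational inequalities. Iusem [7] proved that they coincide and are maximal monotone when $X$ is reflexive and $f$ is continuous and satisfies A1)–A3). Reflexivity was later removed, see [3, 8]. Without A3), it is shown in [7] that $R_f+S_f$ remains monotone, while $S_f$ need not be, the counterexample being an indefinite bilinear form.

That counterexample is repaired by adding a multiple of the identity to $S_f$. In general no exact repair is possible, even on the real line (see Section 5), so we allow a tolerance. Following Veselý [13], we call an operator $T$ *$\varepsilon$-monotone on $B$* if $\langle u-v,x-y\rangle\ge-\varepsilon$ for all $x,y\in B$, $u\in T(x)$, $v\in T(y)$. Put
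$$\kappa(T,\varepsilon)=\inf\Big\{\sup_{x\in B}\|N(x)\| :\ N:B\to X^*\text{ monotone},\ T+N\ \varepsilon\text{-monotone on }B\Big\},$$
and let $\kappa_X(\varepsilon)$ be the supremum of $\kappa(S_f,\varepsilon)$ over all $f$ satisfying A1), A2) and L). Under A3) we have $\kappa(S_f,\varepsilon)=0$, so $\kappa_X$ measures how much of the monotonicity established in [7] is lost without A3). We prove that, as $\varepsilon\to0$,
$$\kappa_X(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon)&\text{if }X=\mathbb R^d\text{, with }d\text{ fixed},\\ \varepsilon^{-1/5}&\text{if }X\text{ is an infinite dimensional Hilbert space},\\ \varepsilon^{-1}&\text{if }X=c_0\text{ or }X=(\bigoplus_d\ell_\infty^d)_{\ell_2},\end{cases}$$
and that $\kappa_X(\varepsilon)\le C/\varepsilon$ in every Banach space. The same estimates hold for $R_f$, as one sees by passing to $-f(y,x)$.

For comparison, the regularization used in [7] adds the duality operator $J$. In a Hilbert space $S_f+\varepsilon^{-1}J$ is always $\varepsilon$-monotone, and the coefficient cannot be lowered. We know of no earlier improvement on this bound, nor of a proof that $\kappa_X$ is finite in general. Both rely on the concave-convex structure: arbitrary operators with values in the dual unit ball admit no uniform bound on $c_0$, and they need size of order $1/\varepsilon$ already on the line.

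The closest earlier results concern corrections by convex functions, and they depend on the geometry of $X$. Kalton, Konyagin and Veselý [9] used martingales to characterize the quadratic forms which are differences of continuous convex functions, and found a form on $\ell_1$ which is not. Cepedello Boiso [5] related approximation by such differences to superreflexivity. For monotone corrections, martingales are replaced by reversible Markov chains, through a duality in the spirit of Ball [2].

Section 2 contains three elementary tools. The Banach and Hilbert space upper bounds are proved in Section 3, and the matching examples are built in Section 4. Section 5 treats $\mathbb R^d$. The letters $c,C$ denote positive absolute constants which may change from line to line.

## 2. Compatible families

If $f$ satisfies A1) and A2), $s\in S_f(x)$ and $r\in R_f(y)$, then
$$f(x,x)+\langle s,y-x\rangle\le f(x,y)\le f(y,y)+\langle r,y-x\rangle.\tag{1}$$
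We call a nonempty family $(x_u,r_u,s_u,\varphi_u)_{u\in V}$ in $X\times X^*\times X^*\times\mathbb R$ *compatible* if $\|r_u\|,\|s_u\|\le1$ and
$$k(u,v):=\varphi_v-\varphi_u-\langle s_u-r_v,x_v-x_u\rangle\ge0\qquad(u,v\in V).\tag{2}$$
Note that
$$k(u,v)+k(v,u)=\langle (r_u+s_u)-(r_v+s_v),x_u-x_v\rangle.\tag{3}$$
Thus (1) contains the monotonicity of $R_f+S_f$. The next proof adapts the envelope construction going back to Krauss [10].

**Proposition 2.1.** *A family is compatible if and only if there exists $f$ satisfying* A1), A2) *and* L) *such that $r_u\in R_f(x_u)$, $s_u\in S_f(x_u)$ and $\varphi_u=f(x_u,x_u)$ for all $u$.*

**Proof.** The "if" part follows from (1) and L). For the converse, put
$$f(x,y)=\sup_\lambda\Big\{\sum_u\lambda_u\big(\varphi_u+\langle s_u,y-x_u\rangle\big)-\Big\|x-\sum_u\lambda_ux_u\Big\|\Big\},$$
where $\lambda$ runs over the finitely supported probabilities on $V$. The expression in braces is jointly concave in $(x,\lambda)$, affine in $y$, and 1-Lipschitz in each of $x,y$. By (2) and $\|r_v\|\le1$,
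$$f(x,x_v)\le\varphi_v+\langle r_v,x_v-x\rangle.$$
Hence $f$ is finite and satisfies A1), A2) and L). Also $f(x_u,y)\ge\varphi_u+\langle s_u,y-x_u\rangle$. These two inequalities give the remaining assertions. □

For instance, take $X=\mathbb R$, $x_1=0$, $x_2=\varepsilon$, $s_1=1$, $s_2=-1$, $r=-s$ and $\varphi=0$. For the resulting $f$, $\varepsilon$-monotonicity of $S_f+\lambda J$ forces $\lambda\ge1/\varepsilon$.

For upper bounds it is enough to regularize one selection.

**Proposition 2.2.** *Let $f$ satisfy* A1), A2) *and* L)*, and let $s$ be a selection of $S_f$. Then $\kappa(S_f,\varepsilon)\le\kappa(s,\varepsilon)+2$.*

**Proof.** Let $r$ be a selection of $R_f$, and let $N_0$ be monotone with $s+N_0$ $\varepsilon$-monotone. Then $N=N_0+r+s$ is monotone. Moreover $S_f+N=(S_f+r)+(s+N_0)$, and the first summand is monotone. □

For lower bounds we use graphs. A *balanced graph* is a finite regular graph whose edges carry signs $\pm1$, with equally many edges of each sign at every vertex. Such graphs exist with degree and girth both arbitrarily large. Indeed, free groups are residually finite, so we may take a Cayley graph of a suitable finite quotient of a free group of even rank, and give each sign to half of the generators. If points $x_u\in X$ are attached to the vertices, $\bar x_u$ denotes the average of $x_v$ over the neighbors $v$ of $u$.

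**Proposition 2.3.** *Let $T:X\to\mathcal P(X^*)$, and let $x_u\in B$, $s_u\in T(x_u)$ be indexed by the vertices of a balanced graph. Assume that $\|\bar x_u-x_u\|\le\rho$ for all $u$, and that $\langle s_u-s_v,x_u-x_v\rangle\le-2\varepsilon$ on all edges of one of the two signs. Then $\kappa(T,\varepsilon)\ge\varepsilon/(4\rho)$.*

**Proof.** Let $N$ be monotone with $T+N$ $\varepsilon$-monotone. Then $\langle N(x_u)-N(x_v),x_u-x_v\rangle$ is nonnegative on all edges and at least $\varepsilon$ on half of them. Its average over the edges is twice the average of $\langle N(x_u),x_u-\bar x_u\rangle$ over the vertices. Hence $\varepsilon/2\le2\rho\sup_B\|N\|$. □

## 3. Regularization of the diagonal subdifferential operators

We will compare Markov processes which differ only in the rate of a Poisson clock. The following estimate controls the comparison.

**Proposition 3.1.** *Let $\nu$ be a Poisson random variable with mean $t\ge1$, on a probability space with expectation $E_0$. For bounded $Z$ and $|a|\le1/2$, put $E_aZ=E_0[Z(1+a)^\nu e^{-at}]$. Then, with $b=1/(4\sqrt t)$,*
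$$\Big|\frac{d}{da}E_aZ\Big|_{a=0}\le C\sqrt t\,(E_0|Z|)^{3/4}(E_b|Z|+E_{-b}|Z|)^{1/4}.$$

**Proof.** The derivative equals $E_0[Z(\nu-t)]$. For $a=\pm b$ we have $\log(1+a)-a\ge-b^2$ and $|\log(1+a)|\ge b/2$. Hence the sum of the densities of $E_b$ and $E_{-b}$ is at least
$$\exp\Big(\frac{|\nu-t|}{8\sqrt t}-\frac1{16}\Big)\ge c\,\frac{(\nu-t)^4}{t^2}.$$
Now apply Hölder's inequality to $|Z|^{3/4}\cdot|Z|^{1/4}|\nu-t|$. □

Let $V$ be a finite set and $\pi$ a strictly positive probability on $V$. A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums. A matrix $Q$ is *reversible* if $\pi_uQ(u,v)=\pi_vQ(v,u)$. Matrices act on vector-valued functions on $V$, and we write
$$\|z\|_1=\sum_u\pi_u\|z_u\|,\qquad[g,z]=\sum_u\pi_u\langle g_u,z_u\rangle.$$
Stochastic matrices preserving $\pi$ are contractions for $\|\cdot\|_1$.

**Proposition 3.2.** *Let $(x_u,r_u,s_u,\varphi_u)_{u\in V}$ be compatible, with $x_u\in B$. Let $P$ be a reversible stochastic matrix and $Q$ a reversible generator. Put $A=P-I$ and $L=A+Q$, and assume that $\|Lx\|_1\le\rho$. Then*

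*i) $[s,Ax]\le C\rho^{1/2}$,*

*ii) $[s,Ax]\le C\rho^{5/6}$ if $X$ is a Hilbert space.*

**Proof.** Since $[s,Ax]\le2$, we may assume that $0<\rho\le1$. If a stochastic matrix $\Pi$ preserves $\pi$, and $\Pi^*$ is its adjoint in $L^2(\pi)$, then (2) gives
$$0\le\sum_{u,v}\pi_u\Pi(u,v)k(u,v)=-[s,\Pi x-x]-[r,\Pi^*x-x].\tag{4}$$

*Step 1: reduction to time averages.* Take $\Pi=Pe^{\tau L}$. Then
$$\Pi x-x=Ax+P(e^{\tau L}x-x),\qquad\Pi^*x-x=e^{\tau L}Ax+(e^{\tau L}x-x).$$
As $\|e^{\tau L}x-x\|_1\le\tau\rho$, we get $[s,Ax]+[r,e^{\tau L}Ax]\le2\tau\rho$. Put
$$m(t)=\frac1t\int_0^t[r,e^{\tau L}Ax]\,d\tau,$$
and let $t_*$ be the largest power of 2 not exceeding $1/\rho$. Averaging over $\tau\in[0,1]$ and telescoping,
$$[s,Ax]\le\rho-m(1)\le\rho+|m(t_*)|+\sum_{t=1,2,4,\dots,t_*/2}|m(2t)-m(t)|.\tag{5}$$

*Step 2: changing the rate of $A$.* Fix $1\le t\le1/\rho$ and $t'\in\{0,t\}$. Define
$$L_a=L+aA,\qquad z(a)=\int_0^te^{\tau L_a}Ax\,d\tau,\qquad q(a)=[s,z(a)]+[r,e^{t'L}z(a)].$$
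The values of $q(0)$ for $t'=t$ and $t'=0$ differ by $2t(m(2t)-m(t))$. Therefore
$$|m(2t)-m(t)|\le t^{-1}\max_{t'}|q(0)|.\tag{6}$$

Let $(U_\tau)_{0\le\tau\le t+t'}$ start with law $\pi$, evolve according to $Q$, and make an additional step according to $P$ at each ring of an independent Poisson clock of rate 1. Let $\nu$ count the rings in $[0,t]$, and define $E_a$ as in Proposition 3.1 for real $|a|\le1/2$. Under $E_a$ the clock has rate $1+a$ on $[0,t]$. So the process has generator $L_a$ on $[0,t]$ and $L$ afterwards, and every $U_\tau$ has law $\pi$. Consequently
$$D:=\int_0^{t+t'}(Lx)_{U_\tau}\,d\tau\quad\text{satisfies}\quad E_a\|D\|\le(t+t')\rho.$$

The transition matrix over the whole interval is $\Pi=e^{tL_a}e^{t'L}$. From
$$e^{tL_a}x-x=az(a)+\int_0^te^{\tau L_a}Lx\,d\tau\tag{7}$$
and reversibility, we obtain
$$(\Pi x-x)_u=az(a)_u+E_a[D\mid U_0=u],$$
$$(\Pi^*x-x)_u=a(e^{t'L}z(a))_u+E_a[D\mid U_{t+t'}=u].$$
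Substitution in the equality in (4) yields
$$aq(a)=E_aZ,\qquad Z:=-k(U_0,U_{t+t'})-\langle s_{U_0}+r_{U_{t+t'}},D\rangle.$$
The variable $Z$ is bounded and does not depend on $a$. Since $k\ge0$, we have $Z^+\le2\|D\|$. Using $|Z|=2Z^+-Z$, we conclude that
$$aq(a)\le4t\rho,\qquad E_a|Z|\le8t\rho-aq(a).\tag{8}$$
Proposition 3.1 now gives, with $b=1/(4\sqrt t)$,
$$|q(0)|\le C\sqrt t\,(t\rho)^{3/4}\big(16t\rho+b|q(b)-q(-b)|\big)^{1/4}.\tag{9}$$

*Step 3: proof of i).* By (7), $\|az(a)\|_1\le2+t\rho\le3$, so $|aq(a)|\le6$. Then (6) and (9) give
$$|m(2t)-m(t)|\le C\rho^{3/4}t^{1/4},$$
and the sum in (5) is at most $C\rho^{1/2}$.

To bound $m(t_*)$, take $t=t_*$, $t'=0$ and $Z'=\langle r_{U_0},x_{U_t}-x_{U_0}-D\rangle$. Then $E_aZ'=a[r,z(a)]$ and $E_a|Z'|\le3$. Proposition 3.1 gives $t_*|m(t_*)|\le C\sqrt{t_*}$, whence $|m(t_*)|\le C\rho^{1/2}$.

*Step 4: proof of ii).* We work in the complexification of $L^2(\pi;X)$, with inner product $(\cdot,\cdot)$. There $0\le-A\le-L$. Put $\mathcal E(g)=-(Lg,g)$, so that $\mathcal E(x)\le\rho$.

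Let $a$ be complex with $|a|\le1/2$, let $\|g\|_2\le1$, and put $g_\tau=e^{\tau L_{\bar a}}g$. Then $\frac d{d\tau}\|g_\tau\|_2^2\le-\mathcal E(g_\tau)$, so $\int_0^t\mathcal E(g_\tau)\,d\tau\le1$. By the Cauchy–Schwarz inequality for the form of $-A$,
$$|(z(a),g)|\le\int_0^t|(Ax,g_\tau)|\,d\tau\le\int_0^t\sqrt{\rho\,\mathcal E(g_\tau)}\,d\tau\le\sqrt{t\rho}.$$
Thus $\|z(a)\|_2\le\sqrt{t\rho}$. In particular $|m(t_*)|\le\sqrt{\rho/t_*}\le2\rho$. Also, the entire function $q$ is bounded by $2\sqrt{t\rho}$ for $|a|\le1/2$, so the Schwarz lemma gives
$$|q(a)-q(0)|\le8|a|\sqrt{t\rho}\qquad(|a|\le1/2).\tag{10}$$

Suppose that $t\le\rho^{-1/3}$. By (10), the last parenthesis in (9) is at most $16t\rho+\sqrt{\rho/t}\le17\sqrt{\rho/t}$. Hence
$$|m(2t)-m(t)|\le C\rho^{7/8}t^{1/8}.$$

Suppose that $t>\rho^{-1/3}$. Take $a=\pm\frac12(t\rho)^{1/4}$, with the sign of $q(0)$. The first inequality in (8), together with (10), gives $|q(0)|\le12(t\rho)^{3/4}$. Hence
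$$|m(2t)-m(t)|\le12\rho^{3/4}t^{-1/4}.$$

Both bounds are of order $\rho^{5/6}$ at $t=\rho^{-1/3}$, and they decay geometrically along powers of 2 away from this value. The result follows from (5). □

**Theorem 3.3.** *Let $0<\varepsilon\le1$. Then*

*i) $\kappa_X(\varepsilon)\le C\varepsilon^{-1}$ for every Banach space $X$,*

*ii) $\kappa_X(\varepsilon)\le C\varepsilon^{-1/5}$ for every Hilbert space $X$.*

**Proof.** By Young's inequality, Proposition 3.2 implies
$$[s,Ax]\le\varepsilon/2+K\|Lx\|_1,\tag{11}$$
with $K=C\varepsilon^{-1}$ in case *i)* and $K=C\varepsilon^{-1/5}$ in case *ii)*.

Fix $f$ satisfying A1), A2) and L), and selections $r,s$ of $R_f,S_f$. Put
$$d(x,y)=\big(-\langle s(x)-s(y),x-y\rangle-\varepsilon\big)^+.$$
By Proposition 2.2, it suffices to find $N:B\to X^*$ such that, for all $x,y\in B$,
$$\|N(x)\|\le K,\qquad\langle N(x)-N(y),x-y\rangle\ge d(x,y).$$
By weak\* compactness and Tychonoff's theorem, we need only do so on each finite set $V\subset B$.

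The arrays $(\langle N(x)-N(y),x-y\rangle)_{x,y\in V}$ with $\|N(x)\|\le K$ form a compact convex set. By the separation theorem, one of them dominates $d$ provided that
$$\sum_{x,y}w(x,y)d(x,y)\le2K\sum_x\Big\|\sum_yw(x,y)(y-x)\Big\|\tag{12}$$
for every symmetric $w\ge0$.

Fix such a $w$ and $\eta>0$. Let $w'=w$ where $d>0$, $w'=\eta$ on the diagonal, and $w'=0$ elsewhere. Let $W$ be the sum of the entries of $w'$. Put
$$\pi_x=\frac1W\sum_yw'(x,y),\qquad P(x,y)=\frac{w'(x,y)}{W\pi_x},$$
and let $Q$ be the generator with off-diagonal entries $(w-w')(x,y)/(W\pi_x)$. Both matrices are reversible, and the family $(x,r(x),s(x),f(x,x))_{x\in V}$ is compatible.

The left side of (12) equals $2W[s,Ax]-\varepsilon(W-\eta|V|)$, and its right side equals $2KW\|Lx\|_1$. By (11), inequality (12) holds up to an error $\varepsilon\eta|V|$. Let $\eta\to0$. □

## 4. Sharpness of the exponents

**Theorem 4.1.** *If $X$ contains an isometric copy of $\ell_\infty^d$ for every $d$, then $\kappa_X(\varepsilon)\ge c/\varepsilon$ for $0<\varepsilon\le1/4$.*

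**Proof.** Put $n=\lfloor1/(2\varepsilon)\rfloor\ge2$ and $\theta(j)=(1-j/n^2)^+$. Take a balanced graph with vertex set $V$, degree at least $n^2$ and girth larger than $2n^2+2$. If $\operatorname{dist}(u,v)\le n^2$, let $\sigma(u,v)$ be the sum of the signs along the unique shortest path between $u$ and $v$, and put
$$b(u,v)=\theta(\operatorname{dist}(u,v))\sin(\sigma(u,v)/n).$$
Put $b(u,v)=0$ for all other pairs.

Let $x_v=b(\cdot,v)\in\ell_\infty(V)\subset X$. Let $s_u=-r_u$ be a norm one extension of the $u$-th coordinate functional, and let $\varphi=0$. Since $b$ is symmetric and vanishes on the diagonal, $k\equiv0$. So Proposition 2.1 provides a bifunction $f$. On positive edges,
$$\langle s_u-s_v,x_u-x_v\rangle=-2(1-n^{-2})\sin(1/n)\le-1/n\le-2\varepsilon.$$

We claim that $\|\bar x_v-x_v\|\le4/n^2$. Fix a coordinate $u$. If $\operatorname{dist}(u,v)\ge n^2$, then $b(u,v)=0$ and $|b(u,v')|\le n^{-2}$ for all neighbors $v'$ of $v$. Otherwise, for all but at most one neighbor $v'$, the number $\sigma(u,v')$ is $\sigma(u,v)$ plus the sign of $vv'$. The average of $\sin((\sigma\pm1)/n)$ over the two signs is $\sin(\sigma/n)\cos(1/n)$, which is within $1/(2n^2)$ of $\sin(\sigma/n)$. The exceptional neighbor contributes an error of at most $2/n^2$, and the variation of $\theta$ at most $1/n^2$. This proves the claim.

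Proposition 2.3 now gives $\kappa(S_f,\varepsilon)\ge\varepsilon n^2/16\ge c/\varepsilon$. □

We remark that some structure is needed in Theorem 3.3. In the construction above, replace the sine by the sign of the first edge of the path from $u$ to $v$, keeping $b(u,u)=0$. We still have $\|\bar x_v-x_v\|\le4/n^2$, but now $\langle s_u-s_v,x_u-x_v\rangle\le-1$ on positive edges. Hence $\kappa(T,1/2)$ is unbounded over operators $T$ on $c_0$ with values in the dual unit ball. On the line, a function which alternates between $1$ and $-1$ at the points of $\varepsilon\mathbb Z$ has $\kappa(T,\varepsilon)\ge c/\varepsilon$.

The Hilbert space example has two ingredients. The first realizes products of matrices as Gram matrices on a finite graph. It combines three known ideas: operator-valued positive definite functions on free groups (Bożejko [4]), finite approximation of their representations (cf. [11]), and the $\mathbb Z/2$-homology covers of Arzhantseva, Guentner and Špakula [1].

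**Proposition 4.2.** *Let $T_+,T_-$ be real symmetric $3\times3$ matrices of norm less than 1, and let $\eta>0$. There exist a balanced graph of degree at least $1/\eta$, and linear isometries $F_u$ from $\mathbb R^3$ into a finite dimensional Hilbert space, indexed by its vertices, such that:*

*i) for $u\ne v$, $F_u^*F_v$ is within $\eta$, in operator norm, of some product $T_{\sigma_1}\cdots T_{\sigma_j}$ with $j\ge1$,*

*ii) if $u\neq v$ are joined by a path of length 1 or 2, the $\sigma_i$ can be taken to be the signs along this path.*

**Proof.** Choose $\gamma\in(0,1)$ with $\|T_\pm\|\le\gamma$, and $\ell\ge3$ with $\gamma^\ell\le\eta/2$. Let $G_0$ be a balanced graph with degree at least $1/\eta$ and girth larger than $\ell$. For an edge $e$ of sign $\sigma$, put $C_e=T_\sigma/\gamma$.

Let $H_0=\mathbb R^3\oplus\bigoplus_e\mathbb R^3$, and let $\iota$ be the inclusion of the first summand. Let $O_e$ act as
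$$\begin{pmatrix}C_e&(I-C_e^2)^{1/2}\\(I-C_e^2)^{1/2}&-C_e\end{pmatrix}$$
on the first and the $e$-th summands, and as the identity on the others. This is an orthogonal involution. For distinct edges $e_1,\dots,e_j$,
$$\iota^*O_{e_1}\cdots O_{e_j}\iota=C_{e_1}\cdots C_{e_j}.\tag{13}$$

Next we find a finite set $W$, orthogonal operators $g(w)$ on $H_0$, and permutations $p_e$ of $W$ such that
$$\|g(p_ew)-g(w)O_e\|\le\eta/\ell.\tag{14}$$
Partition the orthogonal group of $H_0$ into finitely many Borel sets $\Omega_i$ of diameter at most $\eta/(2\ell)$. Let $\mu_i$ and $\mu^e_{ij}$ be the Haar measures of $\Omega_i$ and of $\{g\in\Omega_i:gO_e\in\Omega_j\}$. They solve the system
$$\sum_j\mu^e_{ij}=\mu_i,\qquad\sum_i\mu^e_{ij}=\mu_j.$$
This system is homogeneous with integer coefficients, so it has a nonnegative integer solution $(n_i,n^e_{ij})$ with the same support. Let $W$ have $n_i$ elements with label $i$, and choose $g(w)\in\Omega_i$ for these elements. Let $p_e$ send exactly $n_{ij}^e$ elements with label $i$ to elements with label $j$. Then (14) holds.

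Orient the edges of $G_0$. Form a covering graph $G_1$ by joining $(a,w)$ to $(b,p_ew)$ for each edge $e$ from $a$ to $b$, keeping its sign. Put $F'_{(a,w)}=g(w)\iota$. Since $O_e^2=I$, estimate (14) can be used in both directions along an edge. The graph $G_1$ has girth larger than $\ell$, and a path of length $j<\ell$ in it projects to distinct edges $e_1,\dots,e_j$ of $G_0$. By (13) and (14), its endpoints $p,p'$ satisfy
$$\|(F'_p)^*F'_{p'}-C_{e_1}\cdots C_{e_j}\|\le\eta.\tag{15}$$

Finally, fix a vertex $o$ of $G_1$. The vertices of our graph are the pairs $(p,\omega)$, where $p$ is a vertex of $G_1$ and $\omega$ is a set of edges of $G_1$ with boundary $o+p$ modulo 2. For each edge $e=pp'$, join $(p,\omega)$ to $(p',\omega\triangle\{e\})$ with the sign of $e$. This graph is balanced and has the same degree as $G_0$. Taking tensor products of two unit vectors with inner product $\gamma$, we obtain unit vectors $\zeta_\omega$ with $\langle\zeta_\omega,\zeta_{\omega'}\rangle=\gamma^{|\omega\triangle\omega'|}$. Put
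$$F_{(p,\omega)}y=F'_py\otimes\zeta_\omega.$$

For distinct vertices $u=(p,\omega)$ and $v=(p',\omega')$, we have $j:=|\omega\triangle\omega'|\ge1$ and $F_u^*F_v=\gamma^j(F'_p)^*F'_{p'}$. If $j\ge\ell$, both this matrix and $T_+^\ell$ have norm at most $\eta/2$. If $j<\ell$, then $\omega\triangle\omega'$ is a nonempty forest with boundary $p+p'$. It is therefore a path from $p$ to $p'$, and (15) applies. This proves both items. □

The second ingredient is the choice of the matrices.

**Proposition 4.3.** *For all sufficiently small $h>0$, there exist real symmetric $3\times3$ matrices $T_\pm$ of norm less than 1, a unit vector $\xi$, and vectors $r,s$ of norm at most 1, such that:*

*i) $\|(I-\bar T)\xi\|=5h^3$, where $\bar T=(T_++T_-)/2$,*

*ii) $\langle s,(I-T_-)\xi\rangle\le-h^{5/2}/10$,*

*iii) $\langle s,(I-\Phi)\xi\rangle+\langle\xi,(I-\Phi)r\rangle\ge h^3/9$ for every product $\Phi=T_{\sigma_1}\cdots T_{\sigma_j}$ with $j\ge1$.*

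**Proof.** Write vectors as $y=(y_0,y_+,y_-)$, and put $\lambda=1-2h$. For $\sigma=\pm1$, define
$$T_\sigma=\begin{pmatrix}1-5h^3&\sigma\lambda h^2&-\sigma\lambda h^2\\ \sigma\lambda h^2&\lambda(1+\sigma h)&0\\-\sigma\lambda h^2&0&\lambda(1-\sigma h)\end{pmatrix}.$$
These matrices are positive definite for small $h$. The inequalities $\lambda(1+h)\le1-h$ and $2h^2|y_0y_\pm|\le2h^3y_0^2+\frac h2y_\pm^2$ give $\|T_\sigma\|\le1-h^3$. Put
$$w=\tfrac12(0,1+\sqrt h,1-\sqrt h),\qquad w'=\tfrac12(0,1-\sqrt h,1+\sqrt h),$$
$$\xi=(1,0,0),\qquad s=(8\xi-w)/9,\qquad r=(8\xi-w')/9.$$
Item *i)* is immediate. The left side of *ii)* equals $(40h^3-\lambda h^{5/2})/9$, so *ii)* holds for small $h$.

For *iii)*, put $y=\Phi\xi$, $y'=\Phi^*\xi$ and $\delta=\min\{jh^3,1\}$. Nine times the left side equals
$$16(1-y_0)+\langle w,y\rangle+\langle w',y'\rangle.\tag{16}$$
Since $y_0\le(1-h^3)^j$, the first term is at least $8\delta$. It suffices to show that the other two add up to at least $-7\delta$.

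Apply the factors of $\Phi$ to $\xi$ one at a time. The first coordinate stays in $[-1,1]$, and by induction the other two stay in $[-h,h]$. So the first coordinate changes by at most $7h^3$ at each step, and stays within $7\delta$ of 1. Let $\hat y_\pm$ be the result of the recursion for the last two coordinates when the first is replaced by 1 throughout. Then
$$|y_\pm-\hat y_\pm|\le7\delta h^2\sum_{i\ge0}(1-h)^i=7h\delta.\tag{17}$$

The quantities $Y_\pm=1+\hat y_\pm/h$ start at 1 and are updated by $Y_\pm\mapsto\lambda(1\pm\sigma h)Y_\pm+1-\lambda$. Hence their final values are
$$Y_\pm=\sum_{l=0}^jp_l\Pi_l^\pm,\qquad\Pi_l^\pm=\prod_{i=1}^l(1\pm\sigma_ih),$$
where the weights $p_l=(1-\lambda)\lambda^l$ for $l<j$ and $p_j=\lambda^j$ add up to 1. Define $Y'_\pm$ in the same way from $y'$, that is, with the order of the signs reversed.

We estimate
$$\Sigma=w_+Y_++w_-Y_-+w'_+Y'_++w'_-Y'_-$$
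term by term. Since $\Pi_l^+\Pi_l^-=(1-h^2)^l$, the arithmetic-geometric mean inequality gives
$$w_+\Pi_l^++w_-\Pi_l^-\ge\sqrt{(1-h)(1-h^2)^l}\ge1-h-lh^2.$$
We use this bound, and the same bound for $w'$ and the reversed order, when $l<j$. For $l=j$ the products do not depend on the order. The terms with $\sqrt h$ then cancel, leaving $\Pi_j^++\Pi_j^-\ge2(1-jh^2)$.

Put $n=\min\{j,1/(2h)\}$. As $1-\lambda^j\le2hn$ and $\sum_llp_l=\sum_{l=1}^j\lambda^l\le n$, we get
$$\Sigma\ge2-2h(1-\lambda^j)-2h^2\sum_llp_l\ge2-6h^2n.$$
By (17), its analogue for $y'$, and $h^3n\le\delta$,
$$\langle w,y\rangle+\langle w',y'\rangle\ge h(\Sigma-2)-14h\delta\ge-7\delta$$
for $h\le1/14$. So (16) is at least $\delta\ge h^3$. □

**Theorem 4.4.** *If $X$ is an infinite dimensional Hilbert space, then $\kappa_X(\varepsilon)\ge c\,\varepsilon^{-1/5}$ for all sufficiently small $\varepsilon>0$.*

**Proof.** Define $h$ by $\varepsilon=h^{5/2}/12$. Apply Proposition 4.2 to the matrices of Proposition 4.3, with $\eta=h^6$, and regard the resulting space as a subspace of $X$. Put
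$$x_u=F_u\xi,\qquad r_u=F_ur,\qquad s_u=F_us,\qquad\varphi_u=0.$$
For $u\ne v$,
$$k(u,v)=\langle s,(I-F_u^*F_v)\xi\rangle+\langle\xi,(I-F_u^*F_v)r\rangle\ge h^3/9-2\eta\ge0.$$
So the family is compatible, and Proposition 2.1 provides a bifunction $f$. On negative edges,
$$\langle s_u-s_v,x_u-x_v\rangle\le2\langle s,(I-T_-)\xi\rangle+2\eta\le-2\varepsilon.$$

Proposition 4.2 *ii)* gives
$$\langle x_u,\bar x_u\rangle\ge\langle\xi,\bar T\xi\rangle-\eta,\qquad\|\bar x_u\|^2\le\langle\xi,\bar T^2\xi\rangle+3\eta.$$
In the second estimate we average over ordered pairs of neighbors of $u$; the two neighbors coincide for a fraction at most $\eta$ of these pairs. Therefore
$$\|\bar x_u-x_u\|^2\le\|(I-\bar T)\xi\|^2+5\eta=30h^6.$$
Proposition 2.3, with $\rho=6h^3$, yields $\kappa(S_f,\varepsilon)\ge h^{-1/2}/288=c\,\varepsilon^{-1/5}$. □

## 5. The finite dimensional case

In this section $\mathbb R^d$ carries the Euclidean norm, and $c_d,C_d$ are positive constants depending only on $d$. For a monotone $M:\mathbb R^d\to\mathbb R^d$, put
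$$\beta(z,h)=\langle M(z+h)-M(z-h),h\rangle.$$

**Proposition 5.1.** *Assume that $\|M\|\le2$ everywhere, and let $\eta>0$. There is a monotone $N_\eta:\mathbb R^d\to\mathbb R^d$ with $\|N_\eta\|\le4$ such that*
$$\langle N_\eta(z+h)-N_\eta(z-h),h\rangle\ge c_d\,\eta/t^2$$
*whenever $t\ge1$ and $\beta(z,th)\ge\eta$.*

**Proof.** We may assume that $M$ is not constant. Its Fitzpatrick function [6],
$$H(x,m)=\sup_y\{\langle m,y\rangle-\langle M(y),y-x\rangle\},$$
is convex and lower semicontinuous. Its domain is $\mathbb R^d\times\Delta$ for a convex set $\Delta\subset2B$, and there it is 2-Lipschitz in $x$. The function $V_x(m)=H(x,m)-\langle m,x\rangle$ is nonnegative and vanishes at $M(x)$.

Using Lebesgue measure on the affine hull of $\Delta$, put
$$g(x,y)=\eta\log\int_\Delta\exp\big((\langle m,y\rangle-H(x,m))/\eta\big)\,dm.$$
This bifunction is 2-Lipschitz in each argument, and smooth and convex in $y$. It is concave in $x$, because marginals of log-concave functions are log-concave [12]. Let $N_\eta$ be a selection of $R_g+S_g$. By (1) and (3),
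$$\langle N_\eta(y)-N_\eta(x),y-x\rangle\ge g(x,y)-g(x,x)-\langle\nabla_2g(x,x),y-x\rangle.$$
Hence the nondecreasing function $\tau\mapsto\langle N_\eta(z+\tau h),h\rangle$ has lower right derivative at least $\operatorname{Var}_x\langle m,h\rangle/(2\eta)$. Here $x=z+\tau h$, and the variance refers to the density proportional to $e^{-V_x/\eta}$. For $|\tau|\le1$ and $p=2th$, monotonicity gives $\beta(x,p)\ge\eta$. It therefore suffices to show that
$$\beta(x,p)\ge\eta\quad\Longrightarrow\quad\operatorname{Var}_x\langle m,p\rangle\ge c_d\eta^2.\tag{18}$$

Let $Y_\pm$ be independent, finitely valued random vectors with means $x\pm2p$. Put $a_\pm=E\langle M(Y_\pm),Y_\pm-x\rangle$ and $b=E\langle M(Y_+)-M(Y_-),p\rangle$. Monotonicity between $Y_\pm$ and $x\pm p$ gives $\beta(x,p)\le a_++a_--b$. Monotonicity between $Y_+$ and $Y_-$ gives $a_++a_-+2b\ge0$. So $a_++a_-\ge2\eta/3$.

It follows that the convex envelope $\psi$ of $y\mapsto\langle M(y),y-x\rangle$ satisfies $\psi(x+2p)+\psi(x-2p)\ge2\eta/3$. Being finite, $\psi$ equals the biconjugate, that is, $\psi(y)=\sup_m\{\langle m,y-x\rangle-V_x(m)\}$. Thus there exist $m_\pm\in\Delta$ with
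$$2\langle m_+-m_-,p\rangle\ge\eta/2+v,\qquad v=V_x(m_+)+V_x(m_-).$$
Contract both points towards $M(x)$ by the factor $\eta/(\eta+v)$. This shows that $\langle\cdot,p\rangle$ has oscillation at least $\eta/4$ on the compact convex set $K=\{V_x\le\eta\}$.

By convexity, $\{V_x\le i\eta\}\subset M(x)+i(K-M(x))$ for $i\ge1$. So $\int e^{-V_x/\eta}\le C_d\operatorname{vol}K$, and our density is at least $c_d/\operatorname{vol}K$ on $K$. Consider the two homothetic copies of $K$ with ratio $1/4$, centered at a maximizer and at a minimizer of $\langle\cdot,p\rangle$ on $K$. Each has probability at least $c_d$, and the values of $\langle\cdot,p\rangle$ on them differ by at least $\eta/8$. This proves (18). □

**Theorem 5.2.** *For $d\ge1$ and all sufficiently small $\varepsilon>0$,*
$$c\log(1/\varepsilon)\le\kappa_{\mathbb R^d}(\varepsilon)\le C_d\log(1/\varepsilon).$$
*The lower bound holds for a single bifunction, independent of $\varepsilon$.*

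**Proof.** *Upper bound.* Let $f$ satisfy A1), A2) and L). Take selections $r,s$ of $R_f,S_f$, and put $M=r+s$. Fix $x=z-h$ and $y=z+h$ in $B$. Put
$$S(\tau)=\langle s(z+\tau h),h\rangle,\qquad R(\tau)=\langle r(z+\tau h),h\rangle,\qquad\mu=S+R,\qquad P=S-R.$$
By (1), the difference quotient of $\tau\mapsto f(z+\tau h,z+\tau h)$ on $[a,b]$ is within $(\mu(b)-\mu(a))/2$ of $(P(a)+P(b))/2$. Comparing $[a,b]$ with its two halves bounds the second difference of $P$ by $3(\mu(b)-\mu(a))$. Since $\mu$ is nondecreasing,
$$\big|S(a)-2S(\tfrac{a+b}2)+S(b)\big|\le2(\mu(b)-\mu(a)).$$
Apply this on $[0,2^j]$ and $[-2^j,0]$, and telescope the sequence $2^{-j}(S(2^j)-S(-2^j))$, which tends to 0. With $\beta_j=\beta(z,2^jh)$, we obtain
$$|\langle s(y)-s(x),y-x\rangle|\le4\sum_{j\ge1}4^{-j}\beta_j.$$

Observe that $\beta_{j+1}\ge2\beta_j$ and $\beta_j\le2^{j+2}\|h\|$. The terms with $\beta_j<\varepsilon/2$ contribute at most $\varepsilon$. Those with $\beta_j\ge1$ contribute at most $C\|h\|^2$, since $4^{-j}\beta_j\le16\|h\|^2/\beta_j$.

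Each remaining $\beta_j$ lies in $[\eta,2\eta)$ for some $\eta=2^{i-1}\varepsilon<1$ with $i\ge0$, and each such $\eta$ occurs at most once. By Proposition 5.1, the corresponding term is at most $C_d\langle N_\eta(y)-N_\eta(x),y-x\rangle$. Hence $s+C_d(I+\sum_\eta N_\eta)$ is $\varepsilon$-monotone on $B$. The sum has $O(\log(1/\varepsilon))$ terms, and Proposition 2.2 applies.

*Lower bound.* We construct a compatible family on a line in $\mathbb R^d$. Start with $[0,1]$, and repeatedly keep the first, third and last fifths of each interval. Generation $i$ consists of $3^i$ intervals of length $5^{-i}$. Let $F$ be the distribution function of the probability which gives each of them mass $3^{-i}$.

Define a continuous function $p_i$ as follows. On each interval of generation $i$, it is 0 on the first and last fifths, $3^{-i}$ on the third, and affine on the other two. It vanishes elsewhere. Put $p=\sum_{i\ge0}p_i$. We claim that, for an absolute constant $A$ and $0\le a<b\le1$,
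$$e(p):=\Big|\frac1{b-a}\int_a^bp-\frac{p(a)+p(b)}2\Big|\le A(F(b)-F(a)).\tag{19}$$

If $F(b)=F(a)$, then $p$ is affine on $[a,b]$. Otherwise let $j\ge0$ be the least integer with $3^{-j}\le F(b)-F(a)$. For $i\ge j-1$ we use $e(p_i)\le3^{-i}$. For $i\le j-2$, every break point of $p_i$ is an endpoint of an interval of generation $j-1$, and $[a,b]$ contains no such interval. Hence each break point in $[a,b]$ is at distance less than $5^{1-j}$ from $a$ or $b$, and there are at most two of them. The slope jumps have size $5(5/3)^i$, so $e(p_i)\le C(5/3)^i5^{-j}$. Summing over $i$ gives $e(p)\le C3^{-j}$, which proves (19).

By (19), the family
$$x_t=t,\qquad s_t=\frac{AF(t)+p(t)/2}{A+1},\qquad r_t=\frac{AF(t)-p(t)/2}{A+1},\qquad\varphi_t=\frac{1}{A+1}\int_0^tp,$$
with $t\in[0,1]$, is compatible. Let $f$ be given by Proposition 2.1. Across the fourth fifth of an interval of generation $i$, the function $s_t$ decreases by $\alpha3^{-i}$, where $\alpha=1/(2A+2)$.

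Let $N$ be monotone with $S_f+N$ $\varepsilon$-monotone. The component of $N$ along the line is nondecreasing, and across each such fifth it increases by at least $\alpha3^{-i}-5^{i+1}\varepsilon$. These fifths have disjoint interiors. So each generation with $15^i\varepsilon\le\alpha/10$ contributes at least $\alpha/2$ to the total increase, and $\sup_B\|N\|\ge c\log(1/\varepsilon)$. □

In particular, for this last bifunction no bounded monotone $N$ makes $S_f+N$ monotone on $B$. Thus the tolerance $\varepsilon$ cannot be dispensed with once A3) is dropped. We have not determined the order of $\kappa_X$ for $X=\ell_p$ with $1\le p<\infty$, $p\ne2$.

## References

[1] G. Arzhantseva, E. Guentner, J. Špakula: Coarse non-amenability and coarse embeddings, Geom. Funct. Anal. 22 (2012) 22–36.

[2] K. Ball: Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. 2 (1992) 137–172.

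[3] R. I. Boţ, S.-M. Grad: Approaching the maximal monotonicity of bifunctions via representative functions, J. Convex Analysis 19 (2012) 713–724.

[4] M. Bożejko: Positive-definite kernels, length functions on groups and a noncommutative von Neumann inequality, Studia Math. 95 (1989) 107–118.

[5] M. Cepedello Boiso: Approximation of Lipschitz functions by Δ-convex functions in Banach spaces, Israel J. Math. 106 (1998) 269–284.

[6] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[7] A. N. Iusem: On the maximal monotonicity of diagonal subdifferential operators, J. Convex Analysis 18 (2011) 489–503.

[8] A. N. Iusem, B. F. Svaiter: On diagonal subdifferential operators in nonreflexive Banach spaces, Set-Valued Var. Anal. 20 (2012) 1–14.

[9] N. Kalton, S. V. Konyagin, L. Veselý: Delta-semidefinite and delta-convex quadratic forms in Banach spaces, Positivity 12 (2008) 221–240.

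[10] E. Krauss: A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9 (1985) 1381–1399.

[11] A. Lubotzky, Y. Shalom: Finite representations in the unitary dual and Ramanujan groups, Contemp. Math. 347 (2004) 173–189.

[12] A. Prékopa: On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[13] L. Veselý: Local uniform boundedness principle for families of ε-monotone operators, Nonlinear Anal. 24 (1995) 1299–1304.
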